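# Exact Combinatorial Bounds on the Probability of Overfitting for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov's theorem on generating and destroying sets is extended from sums of terms to traces of matrices. The extension gives the exact probability of overfitting of empirical risk minimization for every set of linear classifiers in the plane, on every sample. The formula is evaluated in time $L^{O(s+1)}$, where $L$ is the sample length and $s$ is the number of errors of the best classifier. The original theorem is shown to need exponentially many terms even for $s=0$. Under the exponential time hypothesis, the new exponent is optimal up to a logarithmic factor. The problem becomes #P-hard if the noise is unrestricted or if the plane is replaced by three-dimensional space.

*Key words:* probability of overfitting, empirical risk minimization, generating and destroying sets, linear classifier, Tukey depth, transfer matrix.

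## 1. INTRODUCTION

Exact generalization bounds are known for very few sets of predictors used in practice. The basic tool is a theorem of Vorontsov [1, Theorem 2]. It gives the probability of overfitting once the choice of each predictor has been described by a list of generating and destroying sets. Such a list always exists, but it may be as long as the list of all partitions of the sample. Two problems were left open in [1]: to find short descriptions, and to pass from artificial sets of predictors to practical ones.

Later work gave exact bounds for multidimensional grids [2], symmetric sets [3], and lattices [4], and an upper bound for conjunctions of threshold rules [5]. The closest result is that of Ishkina [6], who computed the probability of overfitting in polynomial time for threshold rules on a single feature, with any number of errors; see also [7]. To our knowledge, the problem has remained open for linear classifiers in the plane, the first example of [1]. An exception is a tie-breaking rule given by a convex program on a separable sample, where the support constraints serve as generating objects (cf. [8]).

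The aim of this paper is to determine when exact bounds for linear classifiers can be computed efficiently. We replace the list of generating and destroying sets by the routes of a graph (Section 3). For every set of linear classifiers in the plane, we construct such a graph of polynomial size whenever the noise is bounded (Sections 4 and 5). This is the main result, Theorem 2. We then prove that the lists of [1] cannot achieve this (Section 6). Finally, we show that the restrictions on the noise (Section 7) and on the dimension (Section 8) are both necessary, under standard complexity assumptions.

Several ideas are borrowed. Summation over paths by matrix products is standard, and so is the rank argument of Section 6; see, e.g., [9]. Convex polygons were counted by dynamic programming in [10]. The most likely convex hull and the separability of a random subset of points were studied in [11, 12]. Our separable case adapts the convex hull recursion. The additional step, which handles noise, is a local and unambiguous description of a Tukey depth region [13] together with the training objects outside it. The use of polytopes to transfer hardness from planar graphs to three dimensions follows [14].

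## 2. THE PROBABILITY OF OVERFITTING

We use the setting of [1]. Let $\mathbb X$ be a *general sample* of $L$ objects and $A$ a finite set of *predictors*. The indicator $I(a,x)$ equals 1 if $a$ errs on $x$ and 0 otherwise. Predictors with equal error vectors are identified. Put $n(a,X)=\sum_{x\in X}I(a,x)$ and $m_a=n(a,\mathbb X)$. Square brackets denote the indicator of a statement, and $C_L^l$ is a binomial coefficient.

The training sample $X$ is uniform on the set $[\mathbb X]^l$ of $l$-element subsets. The test sample $\bar X=\mathbb X\setminus X$ has length $k=L-l$. For a learning algorithm $\mu$ and $\varepsilon\in(0,1)$, the *probability of overfitting* is

$$Q_\varepsilon=\mathrm P[\delta_\mu(X)\ge\varepsilon],\qquad \delta_\mu(X)=\frac{n(\mu X,\bar X)}{k}-\frac{n(\mu X,X)}{l}.$$

Fix any linear order $\succ$ on $A$. The *empirical risk minimization (ERM) algorithm with priority* $\succ$ returns the greatest of the predictors minimizing $n(a,X)$. Thus

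$$[\mu X=a][n(a,X)=i]=[n(a,X)=i]\prod_{b\ne a}\big[n(b,X)\ge i+[b\succ a]\big].\tag{1}$$

The *pessimistic* ERM prefers larger $m_a$, and the *optimistic* ERM prefers smaller $m_a$. For these two algorithms, $Q_\varepsilon$ does not depend on how the remaining ties are broken.

We call $A$ *planar* if there are vectors $w_a,g_x\in\mathbb R^3$ such that

$$\langle w_a,g_x\rangle\ne0,\qquad I(a,x)=[\langle w_a,g_x\rangle<0].$$

A planar set has at most $L^2$ predictors, because $L$ planes through the origin cut $\mathbb R^3$ into at most $L^2-L+2$ cells. In algorithmic statements, the vectors are given and rational, and a factor polynomial in their bit length is omitted.

The *noise level* of $A$ is $\min_a m_a$ minus the number of objects on which all predictors err.

**Example 1.** Any set of linear classifiers on a sample in $\mathbb R^2$ is planar. Take $g_x=\pm(\xi,\eta,1)$ for $x=(\xi,\eta)$, the sign being the class label.

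Conjunctions $[f_1(x)\le c_1][f_2(x)\le c_2]$ are also planar. After the features and thresholds are replaced by integer ranks, such a rule equals $[3^{f_1-c_1}+3^{f_2-c_2}<5/2]$, which is linear in $(3^{f_1},3^{f_2})$.

Interval rules on a line are planar, being linear in $(t,t^2)$.

## 3. METHOD OF ROUTES

Theorem 2 of [1] starts from a representation

$$[\mu X=a]=\sum_{v\in V_a}c_{av}[X_{av}\subseteq X][X'_{av}\subseteq\bar X],\qquad X\in[\mathbb X]^l,\tag{2}$$

with real coefficients. It expresses $Q_\varepsilon$ as a sum of $\sum_a|V_a|$ hypergeometric terms. We allow the terms of (2) to share their parts.

Consider a finite directed multigraph in which some arcs are *marked* and the unmarked arcs form no directed cycle. A *route* is a closed walk that begins with a marked arc and otherwise uses only unmarked arcs. Let each arc $e$ carry a coefficient $c_e$, a generating set $X_e\subseteq\mathbb X$, and a destroying set $X'_e\subseteq\mathbb X$.

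The graph is a *route representation* of a function $f$ if all the sets $X_e,X'_e$ along any one route are pairwise disjoint and

$$f(X)=\sum_{\text{routes }\Gamma}\ \prod_{e\in\Gamma}c_e[X_e\subseteq X][X'_e\subseteq\bar X],\qquad X\in[\mathbb X]^l.\tag{3}$$

Given a route representation of $[\mu X=a]$, introduce variables $z,y$, put $z_x=zy^{I(a,x)}$, and give the arc $e$ the weight

$$c_e\prod_{x\in X_e}z_x\prod_{x\in X_e\cup X'_e}(1+z_x)^{-1}.$$

Let $B_a$ and $F_a$ be the weighted adjacency matrices of the marked and the unmarked arcs, respectively.

**Theorem 1.** *Let $A$ and $\mu$ be arbitrary, and let a route representation of $[\mu X=a]$ be given for each $a$. Then $P_{ai}=\mathrm P[\mu X=a,\ n(a,X)=i]$ satisfies*

$$P_{ai}=\frac1{C_L^l}\operatorname*{coef}_{z^ly^i}\Big((1+z)^{L-m_a}(1+zy)^{m_a}\operatorname{tr}\big(B_a(\mathrm{Id}-F_a)^{-1}\big)\Big),\tag{4}$$

*and*

$$Q_\varepsilon=\sum_{a\in A}\ \sum_{0\le i\le\frac lL(m_a-\varepsilon k)}P_{ai}.\tag{5}$$

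*For rational coefficients, these numbers are computable in time polynomial in $L$ and the total size of the representations.*

**Proof.** The matrix $F_a$ is nilpotent. Hence the trace equals $\sum_{r\ge0}\operatorname{tr}(B_aF_a^r)$, the sum of the weights of all routes.

Let $X_\Gamma$ and $X'_\Gamma$ be the unions of the generating and destroying sets along a route $\Gamma$. By disjointness, its weight multiplied by $\prod_x(1+z_x)$ is

$$\prod_{e\in\Gamma}c_e\prod_{x\in X_\Gamma}z_x\prod_{x\notin X_\Gamma\cup X'_\Gamma}(1+z_x)=\prod_{e\in\Gamma}c_e\sum_{X\subseteq\mathbb X}[X_\Gamma\subseteq X][X'_\Gamma\subseteq\bar X]\,z^{|X|}y^{n(a,X)}.$$

Summing over $\Gamma$ and applying (3) gives (4). Formula (5) follows on solving $(m_a-i)/k-i/l\ge\varepsilon$ for $i$.

The trace is computed by matrix multiplications, with $r$ less than the number of vertices. Over a common denominator, all entries are polynomials in two variables whose degrees and coefficient lengths are polynomially bounded. ∎

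**Remark 1.** If the graph has one vertex and all its arcs are marked loops, then (3) is (2), and Theorem 1 is Theorem 2 of [1].

**Example 2.** The lattice path idea of [6] fits this scheme. Sort a one-dimensional sample as $x_1,\dots,x_L$. Fix $i=n(a,X)$ and the number $c$ of negative training objects. If $x_1,\dots,x_m$ include $p$ positive and $q$ negative training objects, the two classifiers with threshold after $x_m$ make $c+p-q$ and $l-c-p+q$ training errors. Thus (1) merely forbids some vertices $(m,p,q)$.

Let the arcs from level $m-1$ to level $m$ carry $x_m$ as a generating or a destroying object. Add a marked arc from $(L,l-c,c)$ to $(0,0,0)$. The disjoint union over $c$ and $i$ is a route representation with $O(L^5)$ vertices, whatever the noise.

## 4. DEPTH POLYGONS

Fix an integer $j\ge0$ and a set $Z$ of at most $L$ points in the plane, no three collinear. Half-planes are closed in this section. The *direction* of a half-plane $\{x:\langle u,x\rangle\ge c\}$, $|u|=1$, is $u$.

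For $Y\subseteq Z$, let $K(Y)$ be the set of points $p$ such that every half-plane containing $p$ contains more than $j$ points of $Y$. This is a Tukey depth region. For $j=0$ it is the convex hull of $Y$.

**Lemma 1.** *If $|Y|\ge3j+3$, then $K(Y)$ is a convex polygon with nonempty interior. Each of its edges lies on a line that passes through two points of $Y$ and has at most $j$ points of $Y$ strictly on its outer side.*

**Proof.** By the separation theorem, $K(Y)$ is the intersection of the polygons $\operatorname{conv}(Y\setminus W)$ over all $j$-element sets $W\subseteq Y$. Any three of the sets $Y\setminus W$ share three points, and these are not collinear. Hence the interiors of any three polygons intersect. By Helly's theorem, all the interiors intersect.

Each edge of $K(Y)$ lies on an edge of some $\operatorname{conv}(Y\setminus W)$. Only points of $W$ can lie strictly beyond the line of that edge. ∎

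**Lemma 2.** *Let $G_1,\dots,G_r$ be the outer half-planes of the edges of a convex polygon, in cyclic order. For any point $x$, the set $\{t:x\in G_t\}$ is a cyclic interval, possibly empty, that omits at least one index.*

**Proof.** Put the origin inside the polygon and write $G_t=\{x:\langle h_t,x\rangle\ge1\}$. The points $h_t$ are the consecutive vertices of the polar polygon. Those satisfying $\langle h_t,x\rangle\ge1$ are therefore consecutive. They are not all the vertices, because the polar polygon contains the origin. ∎

We now construct a graph $\mathcal G_j$. Call a line through two points of $Z$ a *spanned line*. A vertex of $\mathcal G_j$, called a *side*, consists of the following data:

- a directed segment of positive length on a spanned line, each end of which also lies on another spanned line;
- a set $T\subseteq Z\cap G$, where $G$ is the half-plane to the right of the segment, consisting of the two points of $Z$ on the boundary of $G$ and at most $j$ other points.

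There are at most $L^2/2$ spanned lines, and hence at most $(L^2/2)^3L^j=L^{j+6}/8$ sides.

Take two sides with data $G,T$ and $G',T'$. Let $u,u'$ be the directions of $G,G'$. An arc $e$ leads from the first side to the second if the following conditions hold.

(i) The first segment ends at the point $v$ where the second begins, and $u'$ is obtained from $u$ by a counterclockwise rotation through an angle in $(0,\pi)$.

(ii) $T\cap G'=T'\cap G$.

(iii) Every half-plane with $v$ on its boundary and with direction in $(u,u']$ contains more than $j$ points of $T\cup T'$.

The interval of directions $(u,u']$ is the *angle* of $e$. The arc is marked if its angle contains $(1,0)$. Unmarked arcs strictly increase the polar angle of the direction in $[0,2\pi)$, so they form no cycle. Put

$$T_e=T\cup T',\qquad X_e=T'\setminus G,\qquad X'_e=(Z\cap G')\setminus(G\cup T').$$

A set $Y\subseteq Z$ *agrees* with a route if $X_e\subseteq Y$ and $X'_e\cap Y=\varnothing$ for every arc of the route.

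**Lemma 3.** (a) *Along any route of $\mathcal G_j$, the sets $X_e,X'_e$ are pairwise disjoint, and the angles partition the circle of directions.*

(b) *Every $Y\subseteq Z$ agrees with at most one route. It agrees with exactly one if $|Y|\ge3j+3$.*

(c) *If $Y$ agrees with a route, and the direction of a half-plane $H$ lies in the angle of an arc $e$ of this route, then*

$$\min\{|H\cap Y|,\,j+1\}=\min\{|H\cap T_e|,\,j+1\}.$$

**Proof.** (a) A route has exactly one marked arc, so its direction makes exactly one full turn. The angles therefore partition the circle. The segments form a closed polygonal line with strict left turns totalling $2\pi$. Hence they are the edges of a convex polygon $K$.

Denote the data of the consecutive sides by $G_t,T_t$. By Lemma 2, each point of $Z\cap\bigcup_tG_t$ belongs to exactly one difference $G_{t+1}\setminus G_t$. The sets $X_e,X'_e$ of the corresponding arc partition $Z\cap(G_{t+1}\setminus G_t)$. This proves (a).

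(b) By Lemma 2 and (ii), the value $[x\in T_t]$ is the same for all $t$ with $x\in G_t$. Consequently, $Y$ agrees with the route if and only if

$$Y\cap G_t=T_t\quad\text{for all }t.\tag{6}$$

We also need a fact about two consecutive sides satisfying (i). If a half-plane $H$ has direction in $(u,u']$, then

$$v\notin\operatorname{int}H\quad\Longrightarrow\quad H\subseteq G\cup G'.\tag{7}$$

Indeed, this direction is $\alpha u+\beta u'$ with $\alpha,\beta\ge0$. For $x\in H$ we have $\langle\alpha u+\beta u',x-v\rangle\ge0$, so $\langle u,x-v\rangle$ and $\langle u',x-v\rangle$ cannot both be negative.

Suppose that (6) holds. A point outside $K$ lies in a half-plane contained in the interior of some $G_t$. That half-plane has at most $j$ points of $Y$, so $K(Y)\subseteq K$.

Conversely, let a half-plane $H$ meet $K$, and let $v$ be the vertex whose angle contains the direction of $H$. This vertex is extreme in $K$ in that direction. Hence $H$ contains the half-plane of the same direction with boundary through $v$. By (iii), $H$ has more than $j$ points of $Y$. Thus $K\subseteq K(Y)$.

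It follows that $Y$ determines the polygon, and by (6) it determines all the sets $T_t$. This proves uniqueness.

If $|Y|\ge3j+3$, traverse the edges of $K(Y)$ counterclockwise and put $T_t=Y\cap G_t$. By Lemma 1 these are sides, and (i) and (ii) hold. A half-plane in (iii) contains $v\in K(Y)$, so it contains more than $j$ points of $Y$. By (7), they all lie in $T\cup T'$. We have obtained a route satisfying (6).

(c) If $v\in H$, both cardinalities exceed $j$, by (iii) and the inclusion $T_e\subseteq Y$. If $v\notin H$, then (6) and (7) give $H\cap Y=H\cap T_e$. ∎

## 5. A PLANAR SET OF PREDICTORS

**Theorem 2.** *Let $A$ be a planar set of noise level $s$, and let $\mu$ be an ERM algorithm with any priority. For every $a\in A$, the function $[\mu X=a]$ has a route representation with coefficients in $\{0,1\}$ and at most*

$$(s+1)\,2^sL^{s+6}$$

*vertices. These representations, all the probabilities $P_{ai}$, and the exact value of $Q_\varepsilon$ are computable in time $L^{O(s+1)}$, for any $l$ and $\varepsilon$.*

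**Proof.** Objects on which all predictors err do not affect the choice of $\mu$. We leave them out of all generating and destroying sets and omit them from the error counts in the construction. The identity obtained below holds for subsets of the remaining objects of every size.

Let $a_0$ be a best predictor. Let $N$ be the set of its $s$ errors and $Z$ the set of objects on which it is correct. Identify $x\in Z$ with the point $g_x/\langle w_{a_0},g_x\rangle$ of the plane $\langle w_{a_0},\cdot\rangle=1$. The denominators are positive. Hence the errors of any $b\in A$ on $Z$ form a set $Z\cap H_b$, where $H_b$ is a half-plane with no point of $Z$ on its boundary. If $w_b$ is proportional to $w_{a_0}$, we take a half-plane containing all of $Z$ or none of it.

A small perturbation preserves these sets and makes the points distinct, with no three collinear. For instance, shift the $t$th point by $\gamma(t,t^2)$. Each collinearity determinant is then a nonzero quadratic polynomial in $\gamma$, so only $O(L^3)$ values of $\gamma$ must be avoided.

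Fix $S\subseteq N$ and put $j=|S|$. Consider the samples $X=S\cup Y$ with $Y\subseteq Z$. For them,

$$n(b,X)=n(b,S)+|H_b\cap Y|,\qquad n(\mu X,X)\le n(a_0,X)=j.$$

For $0\le i\le j$, define

$$\varphi_{ai}(r)=[n(a,S)+r=i],\qquad \varphi_{bi}(r)=\big[n(b,S)+r\ge i+[b\succ a]\big]\quad(b\ne a).$$

By (1),

$$[\mu X=a]=\sum_{i=0}^j\prod_{b\in A}\varphi_{bi}(|H_b\cap Y|).\tag{8}$$

Since $i\le j$, each of these functions is constant on the integers $r\ge j+1$.

For each pair $(S,i)$, take a copy of $\mathcal G_j$. Give its arc $e$ the coefficient

$$c_e=\prod_b\varphi_{bi}(|H_b\cap T_e|),$$

where $b$ ranges over the predictors for which the direction of $H_b$ lies in the angle of $e$. On each marked arc, add $S$ to the generating set and $N\setminus S$ to the destroying set. By Lemma 3(a), the sets along each route remain disjoint. The copy contributes to (3) only when $X\cap N=S$.

Suppose that $Y$ agrees with a route of $\mathcal G_j$. By Lemma 3(b), this route is unique. By Lemma 3(a), every predictor occurs in exactly one of its coefficients. By Lemma 3(c), the product of the coefficients is the $i$th term of (8). So the disjoint union of the copies gives the value $[\mu X=a]$ at $X$.

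If $Y$ agrees with no route, then $|Y|\le3j+2$. Add one more vertex. For each such $X=S\cup Y$ with $\mu X=a$, attach to this vertex a marked loop with coefficient 1, generating set $X$, and destroying set $(N\cup Z)\setminus X$. Now (3) holds for all $X$.

There are at most $(s+1)2^s$ copies, each with at most $L^{s+6}/8$ vertices, which gives the stated bound. Conditions (i)–(iii) are checked in polynomial time, the last by rotating a line about $v$. There are $L^{O(s+1)}$ candidates for the loops, and each is tested by a reachability search in $\mathcal G_j$. Since $|A|\le L^2$, Theorem 1 completes the proof. ∎

**Remark 2.** The same time bound holds for the randomized ERM that chooses uniformly among the minimizers. For $b\ne a$, use

$$\varphi_{bi}(r)=[n(b,S)+r>i]+\lambda[n(b,S)+r=i].$$

Give every exceptional sample a loop whose coefficient is the right-hand side of (8). If $a$ is one of $d$ minimizers, this right-hand side is $\lambda^{d-1}$. Its integral over $\lambda\in[0,1]$ is $1/d$, so it suffices to integrate (4).

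**Remark 3.** If $s$ is large, one may keep only the sets $S$ with $|S|\le r$. This takes time $L^{O(r+1)}$ and gives a lower bound on $Q_\varepsilon$. Its error is at most the hypergeometric tail $\mathrm P[|X\cap N|>r]$.

## 6. A SEPARABLE SAMPLE IN THE PLANE

If a planar set contains a predictor without errors, one small graph suffices. Identify the objects with points as in the proof of Theorem 2. Take the ordered pairs of distinct objects as vertices. Draw an arc $(p,q)\to(q,r)$ if

- the path $pqr$ turns left, and
- $q\in H_a$ for every $a$ such that $m_a\ge\varepsilon k$ and the direction of $H_a$ lies in the angle of this turn.

Give the arc the weight $z(1+z)^{-1-w}$, where $w$ is the number of objects strictly to the left of $pq$ and strictly to the right of $qr$. Mark the arcs as in Section 4. Let $B$ and $F$ be the resulting matrices, of order $L(L-1)$.

**Theorem 3.** *For a planar set containing a predictor without errors, the pessimistic ERM, and $l\ge3$,*

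$$Q_\varepsilon=1-\frac1{C_L^l}\operatorname*{coef}_{z^l}\Big((1+z)^L\operatorname{tr}\big(B(\mathrm{Id}-F)^{-1}\big)\Big).$$

**Proof.** There is no overfitting exactly when every $H_a$ with $m_a\ge\varepsilon k$ meets $X$. For $j=0$, the unique route that agrees with $X$ is the boundary of $\operatorname{conv}X$, and its sides join pairs of objects. A half-plane meets $X$ if and only if it contains the hull vertex whose angle contains its direction.

Thus the graph above is a route representation of $[\delta_\mu(X)<\varepsilon]$. Its arc $(p,q)\to(q,r)$ has one generating object, $r$, and $w$ destroying objects. Apply the calculation of Theorem 1 with $y=1$. ∎

No representation of the form (2) is comparably short.

**Theorem 4.** *Let $L=3q$ and $l=2q$, where $q$ is even. There is a separable sample in the plane such that, for the pessimistic ERM over all linear classifiers, every representation (2) satisfies*

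$$\sum_{a\in A}|V_a|\ge C_q^{q/2}\ge\frac{2^{L/3}}{L}.$$

**Proof.** Take nonzero numbers $t_1<\dots<t_L$ and objects $x_i=(t_i,1/t_i)$ with labels $\operatorname{sgn}t_i$. The vector $g_{x_i}$ is a positive multiple of $(t_i^2,1,t_i)$. Hence the error sets are the sets on which a polynomial of degree at most two is negative. These are exactly the cyclic intervals of indices, including the empty one.

The pessimistic ERM chooses a longest cyclic interval inside $\bar X$. Therefore

$$f(X)=\sum_{a:\,m_a\le1}[\mu X=a]$$

is the indicator that no two test objects are cyclically adjacent.

For $q/2$-element sets $J,J'\subseteq\{1,\dots,q\}$, put

$$\bar X=\{x_{3i-2}:i\in J\}\cup\{x_{3i-1}:i\in J'\}.$$

Then $f=[J\cap J'=\varnothing]$. As a matrix indexed by $(J,J')$, this is a permutation matrix of order $C_q^{q/2}$. Every term of (2) is a function of $J$ times a function of $J'$, so it has rank at most one. The number of terms is at least the rank of their sum. ∎

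## 7. A NOISY SAMPLE IN THE PLANE

From now on, $\mu$ is the pessimistic ERM. For a half-plane $H$, let $a_H$ be the classifier that labels $H$ negative and its complement positive.

**Lemma 4.** *Let $l$ and $k$ be coprime, let $u$ be an integer with $0<u<l$, and put $\varepsilon=1-u/l$. Then*

$$Q_\varepsilon-Q_{\varepsilon+1/(2lk)}=\mathrm P[n(\mu X,X)=u,\ n(\mu X,\bar X)=k].$$

**Proof.** The values of $\delta_\mu$ are multiples of $1/(lk)$, so the left-hand side is $\mathrm P[\delta_\mu=\varepsilon]$. With $n$ training errors and $\bar n$ test errors, the equality $\delta_\mu=\varepsilon$ reads $(k-\bar n)l=(u-n)k$. Hence $\bar n\in\{0,k\}$. The case $\bar n=0$ would give $n=u-l<0$. ∎

A *binary constraint system* has variables with values in $\{1,\dots,R\}$ and constraints, each of which lists the allowed pairs of values of two variables. We use a theorem of Marx [15], stated there for the special case of partitioned subgraph isomorphism. Under the exponential time hypothesis, satisfiability of systems with $p$ constraints cannot be decided in time $f(p)R^{o(p/\log p)}$ for any function $f$.

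**Theorem 5.** *Under the exponential time hypothesis, $Q_\varepsilon$ cannot be computed for planar sets of noise level at most $s$ in time $f(s)L^{o(s/\log s)}$, for any function $f$.*

**Proof.** Take a system with $p$ constraints, in which all lists are nonempty and every variable occurs. Number the variables and constraints together by $1,\dots,s$, so that $p\le s\le3p$. Put $c_i=(i,i^2)$ and $\gamma=1/(20sR^2)$. For a variable $v$ of a constraint $e$, define

$$f_{ve}(\xi,\eta)=\eta-(v+e)\xi+ve,\qquad h_{ve}(\xi,\eta)=\frac{v+e-2\xi}{e-v}.$$

Then $f_{ve}(c_i)=(i-v)(i-e)$, $h_{ve}(c_v)=1$, and $h_{ve}(c_e)=-1$.

Each index receives a *group* of positive objects and one negative *partner*.

- The group of a variable $v$ consists of the points $c_v+(0,\gamma\alpha)$, $1\le\alpha\le R$. Its partner is $c_v+(0,\frac12)$.
- The group of a constraint $e$ on $v,v'$ has one point for each allowed pair $(\alpha,\alpha')$, defined by $f_{ve}=-\gamma\alpha$ and $f_{v'e}=-\gamma\alpha'$. Its partner is $c_e-(0,\frac12)$.

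Every point of group $i$ differs from $c_i$ by at most $\gamma R$ in $\xi$ and $3s\gamma R$ in $\eta$. Put $l=2s$. Add between 1 and $l$ positive objects on the line $\xi=0$ so that $k\equiv1\pmod l$.

Let $A$ consist of the two constant classifiers and the classifiers $a_H$ and their opposites, for the half-planes

$$\{\xi\ge i-\tfrac12\}\quad(1\le i\le s),\qquad H_{ve\beta}=\{f_{ve}\ge\gamma(\beta+\tfrac12)h_{ve}\}\quad(1\le\beta<R).$$

The constant positive classifier makes $s$ errors, so the noise level is at most $s$.

On the sample, the right-hand side in the definition of $H_{ve\beta}$ is at most $2s\gamma R\le1/10$ in absolute value. On group $i$, the function $f_{ve}$ differs from $f_{ve}(c_i)$ by at most $5s\gamma R\le1/4$. On group $e$, we have $(\beta+\frac12)|h_{ve}+1|\le2\gamma R^2<1/2$. Therefore $H_{ve\beta}$ contains:

- for each $i\ne v,e$, either the whole group $i$ and its partner, or none of these points;
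- the partner of $v$, but not that of $e$;
- the points of group $v$ with $\alpha>\beta$, and the points of group $e$ that assign to $v$ a value at most $\beta$.

Suppose that $n(a,X)\ge s$ for all $a\in A$. The constant positive classifier forces $X$ to contain the set $N$ of all partners. Thus $X=N\cup Y$ with $|Y|=s$, and

$$n(a_H,X)=s+|H\cap Y|-|H\cap N|.$$

Opposite classifiers make $2s$ training errors in total, so $|H\cap Y|=|H\cap N|$ for every listed $H$. The vertical half-planes now force $Y$ to consist of one point from each group.

Let $\alpha$ be the value selected in group $v$, and $\tilde\alpha$ the value of $v$ selected in group $e$. The half-plane $H_{ve\beta}$ gives $[\alpha>\beta]+[\tilde\alpha\le\beta]=1$ for every $\beta$. Hence $\alpha=\tilde\alpha$, and $Y$ describes a solution of the system.

Conversely, for the sample $X$ given by a solution, every predictor makes exactly $s$ training errors. The constant negative classifier errs on all test objects, so $n(\mu X,\bar X)=k$. By Lemma 4 with $u=s$, two values of $Q_\varepsilon$ decide satisfiability. Since $L=O(sR^2)$, the theorem follows from [15]. ∎

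Theorem 5 uses a chosen subset of the linear classifiers. With unrestricted noise, the full set is hard as well.

**Theorem 6.** *Computing $Q_\varepsilon$ for the set of all linear classifiers on a labelled sample in $\mathbb Q^2$ is #P-hard.*

**Proof.** Computing the permanent of a 0–1 matrix is #P-hard [16]. By adding an identity block, we may assume that its order $q$ is an odd prime. Place positive objects on the set $\Lambda\subseteq\{1,\dots,q\}^2$ of its unit entries, and put $k=q$.

For $i=0,\dots,q$, take the half-plane $\{\xi\le i+\frac13\}$ with *capacity* $i$ and the half-plane $\{\xi\ge i+\frac23\}$ with capacity $q-i$. Do the same for $\eta$. Denote these $4(q+1)$ half-planes by $H_t$, their capacities by $b_t$, and their classifiers by $a_t$.

Fix $M\in\{4q+4,\,4q+5\}$ and put $D_t=M+|\Lambda\cap H_t|-b_t>0$. On the boundary of $H_t$, mark the points whose free coordinate is $q+2,\dots,q+1+D_t$. Replace each marked point by a *dipole*: a negative object at distance $\gamma$ inside $H_t$ and a positive object at distance $\gamma$ outside it, both on the normal through the point. Here $\gamma=1/(30R)$ and $R=q+1+\max_tD_t$.

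Let $D=\sum_tD_t$ and $u=D-M$. Then $0<u<l$. Increasing $M$ by one increases $L$ by $8(q+1)$, so one of the two choices of $M$ makes $l$ and $k$ coprime.

The classifier $a_t$ is correct on its own dipoles and makes one error on every other dipole. Hence

$$m_{a_t}=|\Lambda\cap H_t|+D-D_t=u+b_t.\tag{9}$$

Suppose that every classifier makes at least $u$ training errors. By (9), $n(a_t,\bar X)\le b_t$ for all $t$. Each object of a dipole is an error of one of the four classifiers of capacity zero, so $\bar X\subseteq\Lambda$. The capacities then force exactly $i$ test objects into the first $i$ rows, and likewise for columns. Thus $\bar X$ is a permutation pattern in $\Lambda$.

Conversely, let $\bar X$ be such a pattern. Then all dipoles lie in $X$, and $n(a_t,X)=u$ for all $t$. Consider any linear classifier $a$. If it is entirely correct on at most one dipole of each line, it makes at least $D-4(q+1)\ge u$ training errors.

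Otherwise it is entirely correct on two dipoles of the boundary of some $H_t$, and its separating line crosses both. These dipoles are at least 1 apart. So, as the free coordinate ranges over $[0,R]$, this line stays within $3\gamma R=1/10$ of the boundary of $H_t$. All objects other than the dipoles of $H_t$ are at least $1/3-\gamma$ from that boundary. Hence $a$ agrees with $a_t$ on them, and $n(a,X)\ge n(a_t,X)=u$.

The minimum training error is therefore $u$. A classifier of capacity $q$ attains it and errs on all test objects. By Lemma 4, the permanent equals $C_L^l\big(Q_\varepsilon-Q_{\varepsilon+1/(2lk)}\big)$ with $\varepsilon=1-u/l$. ∎

## 8. A SEPARABLE SAMPLE IN SPACE

We use two known results. Counting the independent sets of a planar graph is #P-hard [17]. Every 3-connected planar graph can be realized in polynomial time as the graph of a convex polytope in $\mathbb R^3$ with integer coordinates of polynomial length [18].

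**Theorem 7.** *Computing $Q_\varepsilon$ for the set of all linear classifiers on a separable sample in $\mathbb Q^3$ is #P-hard. Distinct objects are allowed to have equal coordinates.*

**Proof.** Let $G$ be a planar graph on $q\ge4$ vertices. Add edges to obtain a maximal planar graph, which is 3-connected, and realize it as a polytope. Place one object at each vertex. Place $q+1$ objects at the midpoint of each added edge, and $q+1$ objects at an interior point. Label all objects positive. The error sets are the intersections of the sample with open half-spaces.

Let $3\le k\le q$ and $\varepsilon=2/k$. Overfitting occurs exactly when $\bar X$ contains an error set with at least two objects. Such a set contains none of the multiple points, because $k<q+1$.

The vertices of a polytope in an open half-space induce a connected subgraph, since each of them has an increasing edge path to the extreme face. So this error set contains both ends of an edge. The half-space also contains the midpoint of that edge, so the edge belongs to $G$. Conversely, the two ends of any edge of $G$ can be cut off from all other objects.

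Thus there is no overfitting exactly when the vertices in $\bar X$ are independent in $G$. If $N_i$ is the number of independent sets of size $i$, then

$$C_L^k\,(1-Q_{2/k})=\sum_{i=0}^kN_i\,C_{L-q}^{k-i}.$$

The numbers $N_0,N_1,N_2$ are found directly. The equations for $k=3,\dots,q$ determine the others in turn. ∎

## CONCLUSIONS

We have extended the method of generating and destroying sets to routes in a graph. The extension gives the exact probability of overfitting for linear classifiers in the plane and for conjunctions of two threshold rules, on arbitrary samples. It covers the pessimistic, optimistic, and randomized ERM, and it can be exponentially shorter than every representation allowed in [1].

For the pessimistic ERM over linear classifiers, the boundary of polynomial computability in terms of dimension and noise is now known, provided #P-hard problems have no polynomial algorithms. Any noise is admissible on a line, and any fixed noise level is admissible in the plane. Unrestricted noise in the plane and separable samples in space are both hard.

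Two limitations remain. First, the matrices grow rapidly with the noise. Theorem 5 shows that this is essentially unavoidable for exact values, but it does not exclude faster approximations. Second, like the bounds of [1], our formulas depend on the whole general sample. We have not addressed their estimation from the training sample alone.
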